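\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\pr{\mathrm{pr}}
\def\var{\mathrm{Var}}
\def\bias{\mathrm{bias}}
\def\sign{\mathrm{sign}}
\def\env{\mathrm{env}}

\begin{document}

\title{\bf A Finite-Sample Valid Multi-Split Test That Reaches the Local Power Envelope of Every Bounded Unbiased Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference for high dimensional censored quantile regression can be drawn by selecting variables on part of the data, estimating on the rest, and fusing many such splits. We ask how much the splits of a given learner can reveal in total, and whether one procedure can extract all of it. The learner may be any rule that turns an i.i.d.\ training sample into a bounded score whose mean is the parameter of interest. No stability is assumed. We construct a randomized procedure that replaces a few held-out observations after each split and yields an exact conditional likelihood, free of nuisance parameters. The resulting one-sided test is valid in finite samples. With $n+o(n)$ observations, its power at alternatives of order $n^{-1/2}$ is asymptotically at least that of every test on $n$ observations that keeps its level under all exchangeable laws with asymptotically unbiased held-out scores. This holds for each learner and each distribution, with a uniform polynomial error bound. For censored quantile regression, sure screening and fixed-model normality give an asymptotically valid test. In an iterated limit, it has at least oracle power if the true model is selected in a non-vanishing fraction of the splits.
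\end{abstract}

\section{Introduction}

Genetic variants may act differently on short-term and long-term cancer survivors, and censored quantile regression (CQR) describes such effects \citep{peng2008}. To draw inference with more predictors than patients, \cite{fei2021} proposed Fused-HDCQR. It selects a model on half of the sample, refits on the other half, averages over many splits, and estimates the variance by the infinitesimal jackknife \citep{efron2014}. Its appeal is that the selector only has to retain the true predictors. False positives may change from split to split.

Every split is then valid by itself, but the splits depend on each other in an unknown way. Two questions follow. Can they be combined validly without knowing anything about the selector? And which combination loses no information? The same questions arise whenever a score is learned on one part of the data and evaluated on another.

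Much is known about the first question. If the learned score converges, cross-fitting recovers the precision of the full sample \citep{chernozhukov2018}. Without convergence, one can aggregate $p$-values conservatively \citep{meinshausen2009} or evaluate the scores sequentially \citep{luedtke2016}. \cite{guo2025} calibrate aggregated statistics asymptotically by subsampling, when their joint law has a limit. Recently, \cite{fava2026} proved normality of cross-fitting under stability and locality conditions. \cite{he2026} calibrated its non-normal limits for learners governed by a fixed number of asymptotically linear coefficients. Each of these works starts from a chosen statistic. To our knowledge, no published method is known to attain the best power that an arbitrary given learner allows.

We propose a procedure, termed \emph{split-and-replace}, that answers both questions for learners with bounded unbiased scores. After a split has been used, a few of its held-out observations are exchanged for reserve observations, so that later splits do not count the same evidence again. The evidence is summed along this chain of data sets. The sum obeys an exact time-reversal identity in which the only unknown is the parameter of interest.

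The procedure has three main properties. First, it has a one-parameter conditional likelihood in finite samples, for any training size up to leave-one-out. Second, at local alternatives it is almost a Neyman--Pearson test against a null law under which the held-out scores are almost unbiased. A test whose level rests only on that unbiasedness cannot do appreciably better, even if it is tailored to the learner and the true distribution. The comparison is made learner by learner, and not in the worst case. Third, in the limit it does at least as well as the best linear combination of any finitely many scores that the learner keeps returning, provided that a fixed fraction of the sample is held out. For a single fixed bounded score, finite-sample validity was combined with efficiency by \cite{romano2000}.

Several ingredients are borrowed. The star-shaped arrangement of chains is that of \cite{besag1989}; see \cite{dombowsky2026} for a recent use. Our reversal identity has the form of the fluctuation theorem of \cite{crooks1999}. Random rounding of bounded variables is a known device for exact tests \citep{schlag2008}, and our energy estimate is in the spirit of \cite{kipnis1986}. The contributions are the replacement step, which needs no model for the data, and the optimality theorem.

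Section \ref{sec:method} describes the method and Section \ref{sec:theory} gives its properties. Section \ref{sec:cqr} returns to CQR, and Section \ref{sec:con} discusses limitations. All proofs are in the Appendix.

\section{Model and Method}\label{sec:method}

\subsection{Learners and held-out scores}

Let $O_1,O_2,\dots$ be i.i.d.\ with law $P$ on a standard Borel space, and write $Pg=\int g\,dP$. Fix a nominal sample size $n$ and a training size $m\le n-1$. A \emph{learner} is a measurable rule that maps a training sample $O_I$, where $I$ is an ordered $m$-tuple of distinct indices, to a function $\psi_I(\cdot)$ called a score. Random seeds can be included in the observations. The learner is \emph{unbiased} for $\theta$ if $P\psi_I=\theta$ whatever the training sample. We test
\[
H_0:\theta\le\theta_0\qquad\text{against}\qquad H_1:\theta>\theta_0 .
\]

For example, in a randomized trial the augmented inverse probability weighted score is exactly unbiased for the average treatment effect, however the outcome regression is fitted. After variable selection, a refitted estimate is approximately unbiased whenever the selected set contains the true predictors.

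Unbiasedness alone does not justify averaging followed by a normal interval. Take symmetric signs $O_i$, $m=n/2$, and $\psi_I(o)=o\,\bar O_I$, the degenerate cross U-statistic of \cite{kim2024}, so that $\theta=0$. The average over all splits is $\{(\sum_iO_i)^2-n\}/\{n(n-1)\}$, and $n$ times it tends to $\chi_1^2-1$. Each split estimate is the product of the two half means and is unchanged when the halves are exchanged. Its covariance with every inclusion indicator is therefore zero, and so is the infinitesimal jackknife variance.

\subsection{The split-and-replace procedure}

Suppose that the scores and $\theta_0$ lie in $[0,1]$. There is one tuning integer $\ell\ge2$. Set
\[
k=\lceil n/\ell^2\rceil,\qquad N=n+k\ell,\qquad d=\ell\sqrt k,\qquad t=\ell^5,\qquad M=\ell^2 .
\]
The \emph{working sample} is $X=(O_1,\dots,O_N)$, and the next $k\ell$ observations form a \emph{reserve}. Let $f_I=(\psi_I-\theta_0)/4$. To \emph{label} an observation $o$ means to draw a fresh random sign with mean $f_I(o)$.

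A \emph{step} acts on the current working sample as follows.
\begin{enumerate}[label=(\roman*)]
\item Draw a training tuple $I$ and a disjoint set $J$ of $k$ indices uniformly at random. Run the learner on the observations in $I$.
\item Label the observations in $J$, and let $A$ be the sum of the labels.
\item If $|A|>d$, change nothing and record $D=0$.
\item Otherwise record $D=A$. Among the observations in $J$ with label $\sign(A)$, choose $|A|$ uniformly at random. Replace each by the next reserve observation that receives the label $-\sign(A)$. Reserve observations that receive the other label are discarded for good.
\end{enumerate}
The replacement turns the label sum from $A$ into $-A$. A \emph{leg} is a run of consecutive steps whose number is drawn independently and equals $s=0,1,\dots$ with probability $t^s/(t+1)^{s+1}$. Its \emph{total} is the sum of the recorded values.

The full procedure has three stages.
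\begin{enumerate}
\item Run one leg from $X$. Let $F_0$ be its total and $Y$ the working sample at its end.
\item Run $M$ independent legs, each from $Y$. Let $F_1,\dots,F_M$ be the negatives of their totals.
\item Fusing: with independent uniform variables $U,U_0,\dots,U_M$ on $(0,1)$, put $\widetilde F_b=F_b+U_b$. For $\vartheta\in[0,1]$ define
\begin{equation}\label{pval}
\eta(\vartheta)=\log\frac{4+\vartheta-\theta_0}{4-\vartheta+\theta_0},\qquad
\widehat p(\vartheta)=\frac{Ue^{\eta(\vartheta)F_0}+\sum_{b=1}^Me^{\eta(\vartheta)F_b}1\{\widetilde F_b>\widetilde F_0\}}{\sum_{b=0}^Me^{\eta(\vartheta)F_b}} .
\end{equation}
Reject $H_0$ if $\widehat p(\theta_0)\le\alpha$. If the reserve ran out, do not reject.
\end{enumerate}

\begin{remark}
Since $\eta(\theta_0)=0$, the test simply ranks $F_0$ among $F_0,\dots,F_M$. It needs no variance estimate and no weights for the splits. The expected number of calls to the learner is at most $2\ell^7$, whatever $n$ and the dimension of the data.
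\end{remark}

\section{Theoretical Studies}\label{sec:theory}

\subsection{Notation and regularity conditions}

\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} (\emph{Boundedness}) The scores take values in $[0,1]$, and $\theta,\theta_0\in[0,1]$.
\item\label{c2} (\emph{Unbiasedness}) $P\psi_I=\theta$ for every training sample.
\item\label{c3} (\emph{Tuning}) $\ell\ge2$ and $\ell^{18}\le n$.
\end{enumerate}
Nothing is assumed about how $\psi_I$ depends on the training sample. Condition \ref{c2} is relaxed in Theorem \ref{thm3}. Under \ref{c3}, the procedure uses at most $(1+3/\ell)n$ observations. We write $\Pi$ for its rejection probability, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

To state optimality we must say what sample splitting guarantees. When $\theta=\theta_0$, a held-out score has mean $\theta_0$ given all the other observations. For an exchangeable law $Q$ of at least $n$ observations, measure the departure from this property by
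\begin{equation}\label{bias}
\bias(Q)=\sqrt n\,E_Q\Big|E_Q\big\{\psi_{(1,\dots,m)}(O_n)\mid O_1,\dots,O_{n-1}\big\}-\theta_0\Big| .
\end{equation}
It vanishes for every i.i.d.\ law under which the learner is unbiased for $\theta_0$, and for mixtures of such laws. A \emph{test} is a measurable function $\varphi(O_1,\dots,O_n)\in[0,1]$. The \emph{power envelope} of the learner at $P$, with tolerance $\varepsilon$, is
\[
\Pi_{\env}(\varepsilon)=\sup\big\{E_P\varphi:\ E_Q\varphi\le\alpha\text{ for all exchangeable }Q\text{ with }\bias(Q)\le\varepsilon\big\}.
\]
The competing tests may inspect the raw data, use all possible splits, and depend on $P$ and on the learner.

\subsection{Theoretical properties of split-and-replace}

We begin with validity.

\begin{theorem}[Exact conditional likelihood]\label{thm1}
Assume \ref{c1}--\ref{c3}.
\begin{enumerate}[label=(\alph*)]
\item Suppose that the reserve is unlimited. Given the unordered set $\{\widetilde F_0,\dots,\widetilde F_M\}$, the probability that $\widetilde F_0$ equals its element $z$ is proportional to $\exp\{\eta(\theta)\lfloor z\rfloor\}$. The function $\widehat p(\cdot)$ is nondecreasing, and $\widehat p(\theta)$ is uniform on $(0,1)$.
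\item The reserve of size $k\ell$ runs out with probability at most $5/\ell$. With this reserve, $\Pi\le\alpha$ whenever $\theta\le\theta_0$.
\end{enumerate}
\end{theorem}

Neither $P$ nor the learner appears in this conditional likelihood. Our main result shows that the conditioning loses almost no power.

\begin{theorem}[Power envelope]\label{thm2}
For $\alpha\in(0,1)$ and $H<\infty$ there is a constant $C=C(\alpha,H)$ with the following property. Under \ref{c1}--\ref{c3}, if $0<\theta-\theta_0\le Hn^{-1/2}$, then
\begin{equation}\label{main}
\Pi\ \ge\ \Pi_{\env}(C\ell^{-1/2})-C\ell^{-1/2}.
\end{equation}
More precisely, either $\Pi\ge1-C\ell^{-1/2}$, or there is an exchangeable law $Q$ of $N$ observations such that
\begin{equation}\label{lf}
\bias(Q)\le C\ell^{-1/2},\qquad \Big\|\frac{dQ}{dP^N}\Big\|_{L^{\ell/(\ell-1)}(P^N)}\le\frac{\ell^{1/2}}{\alpha},
\end{equation}
and every test $\varphi$ satisfies
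\begin{equation}\label{np}
E_P\varphi\ \le\ \Pi+C(E_Q\varphi-\alpha)_++C/\ell .
\end{equation}
\end{theorem}

Let $\ell\to\infty$ subject to \ref{c3}, and let the learner and $P$ vary with $n$. The procedure then uses $n+o(n)$ observations. Consider any tests $\varphi_n$ with $\limsup E_{Q_n}\varphi_n\le\alpha$ whenever $\bias(Q_n)\to0$. By \eqref{np}, $\limsup(E_P\varphi_n-\Pi)\le0$ at every local alternative. For $\ell=\lfloor n^{1/18}\rfloor$, the error in \eqref{main} is $O(n^{-1/36})$ uniformly over learners, distributions and training sizes.

\begin{remark}
Running the test at each $\theta_0$ and inverting gives a confidence set with finite-sample coverage at least $1-\alpha$. Theorem \ref{thm2} bounds its probability of containing a false value just below $\theta$. The other side is handled by the score $1-\psi_I$. The cap $d$ makes the test insensitive to distant alternatives. If $n-m$ is of order $n$, adding a single-split Hoeffding test at a vanishing level restores consistency against them.
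\end{remark}

Next, we allow a small bias and occasional failures of the learner, as happens under sure screening.

\begin{theorem}[Approximate unbiasedness]\label{thm3}
Assume \ref{c1}, \ref{c3}, $|\theta-\theta_0|\le Hn^{-1/2}$, and
\[
\pr\big(|P\psi_I-\theta|>\varepsilon n^{-1/2}\big)\le\delta
\]
for an i.i.d.\ training sample. Let $\Pi^\circ$ be the rejection probability for the recentred learner $\psi_I^\circ=\psi_I-P\psi_I+\theta$, to which Theorems \ref{thm1}, \ref{thm2} and \ref{thm4} apply. For a universal constant $C$,
\[
|\Pi-\Pi^\circ|\le C\ell^6\varepsilon+C/\ell+2\ell^8e^{3H\ell^6}\delta .
\]
If $\theta=\theta_0$, then $\Pi\le\alpha+C\ell^6\varepsilon+2\ell^7\delta$.
\end{theorem}

We now compare the procedure with explicit benchmarks. Let $n\to\infty$, allowing $P$, $m$, $\theta$, $\theta_0$ and the learner to depend on $n$. Consider a nonrandom function $\psi^*$, which may also depend on $n$, with $P\psi^*=\theta$ and $|\psi^*-\theta|\le1$. Given $\varepsilon_n\to0$, its \emph{frequency} is the fraction of training tuples $I$ in $\{1,\dots,n\}$ with $\|\psi_I-\psi^*\|_{L^2(P)}\le\varepsilon_n$. We call $\psi^*$ \emph{recurrent} if its frequency is bounded away from zero in probability.

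\begin{theorem}[Benchmarks]\label{thm4}
Assume \ref{c1} and \ref{c2}. Let $\ell$ be fixed, $m\le(1-c_0)n$ with $c_0>0$, and $\sqrt n(\theta-\theta_0)\to h\in(0,H)$.
\begin{enumerate}[label=(\alph*)]
\item Let $\psi^1,\dots,\psi^R$ have frequencies $\rho_1,\dots,\rho_R$. Let $a_1,\dots,a_R$ be real constants with sum one, and suppose $\var_P(\sum_ra_r\psi^r)\to\sigma^2>0$. Then
\[
\liminf_n\Pi\ge\Phi\Big(\frac h\sigma-z_\alpha\Big)-\limsup_n\pr\big(\min_r\rho_r<\ell^{-1/16}\big)-C\Big\{\frac{\ell^{-3/8}}{\sigma}+\frac1{\sqrt{\log\ell}}\Big\}^{1/2},
\]
where $C$ depends only on $\alpha,H,c_0$ and $(a_r)$. If the $\psi^r$ are recurrent, both error terms vanish as $\ell\to\infty$.
\item Suppose $\var_P\psi_I\ge\sigma_0^2>0$ for all training samples. Let $\varphi$ be the single-split $z$-test, or the test based on twice the median of any number of single-split $p$-values. Then $\limsup_n(E_P\varphi-\Pi)\le C(\alpha,H,\sigma_0)\,\ell^{-1/4}$.
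\end{enumerate}
\end{theorem}

A convergent learner has a recurrent score, so (a) recovers the full-sample power of cross-fitting. An unstable learner can give much more. Suppose that it alternates between $\psi^1=\theta+g_1+g_2$ and $\psi^2=\theta+g_1+2g_2$, with $g_1$ and $g_2$ uncorrelated. Every convex combination of these scores has variance at least $\var(g_1)+\var(g_2)$. Split-and-replace matches $2\psi^1-\psi^2$, whose variance is $\var(g_1)$. In general, the best choice of $(a_r)$ gives the classical efficiency bound for the moment conditions $P\psi^r=\theta$ \citep{chamberlain1987}. The procedure reaches it without identifying the $\psi^r$.

\section{Application to High Dimensional Censored Quantile Regression}\label{sec:cqr}

Let the $\tau$-th conditional quantile of the log survival time be $\mathbf Z^{\mathrm T}\boldsymbol\beta^*(\tau)$, with censoring independent of survival given $\mathbf Z$. Let $S^*$ be the set of predictors that are active at some quantile level. For a fixed $j$ and $\tau$, we test $\beta_j^*(\tau)=\beta_0$ against larger values.

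Group the subjects into batches of size $B$, and treat each batch as one observation. Let $m=\lfloor(1-c_0)n\rfloor$, where $c_0=1/2$ gives half-sample selection. An arbitrary selector applied to the batches in $I$ returns a set $\widehat S_I$. Let $\widetilde\beta_{j,S}(o)$ be the estimate of $\beta_j^*(\tau)$ from a CQR fit of the predictors in $S$ on the batch $o$. With $K=\ell^{1/4}$ and $[x]_K=\max\{-K,\min(x,K)\}$, take
\begin{equation}\label{score}
\psi_I(o)=\frac12+\frac1{2K}\Big[\sqrt B\big\{\widetilde\beta_{j,\widehat S_I\cup\{j\}}(o)-\beta_0\big\}\Big]_K,\qquad\theta_0=\frac12 .
\end{equation}
The number of predictors may grow with $B$. The limits in the first two conditions are taken as $B\to\infty$ for each fixed $n$.
\begin{enumerate}[label=(D\arabic*)]
\item\label{d1} (\emph{Sure screening}) $\pr(S^*\subseteq\widehat S_I,\ |\widehat S_I|\le s_B)\to1$ for some sequence $s_B$.
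\item\label{d2} (\emph{Fixed-model normality}) Uniformly over nonrandom $S\supseteq S^*\cup\{j\}$ with $|S|\le s_B+1$, the bounded Lipschitz distance between the law of $\sqrt B\{\widetilde\beta_{j,S}-\beta_j^*(\tau)\}$ and $N(0,\sigma_S^2)$ tends to zero. Here $\sigma_S\le\bar\sigma$ for a constant $\bar\sigma$.
\item\label{d3} (\emph{Recurrence of the true model}) The fraction $\rho$ of training tuples in $\{1,\dots,n\}$ with $\widehat S_I\cup\{j\}=S^*\cup\{j\}$ satisfies $\lim_{c\downarrow0}\limsup_n\limsup_B\pr(\rho<c)=0$. Also, $\sigma_{S^*\cup\{j\}}$ tends to a constant $\sigma_*>0$ as $B\to\infty$.
\end{enumerate}
Conditions \ref{d1} and \ref{d2} are the two inputs of Fused-HDCQR, and we take them as assumptions. The first follows from condition (A4) of \cite{fei2021}. Limit theorems of the second kind are given by \cite{peng2008} for a fixed dimension and in Theorem 2 of \cite{fei2021} for a growing one. The first part of \ref{d3} is much weaker than selection consistency, since the selector may be wrong in most splits.

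\begin{theorem}\label{thm5}
Apply split-and-replace to the score \eqref{score}, and assume \ref{c3}, \ref{d1} and \ref{d2}.
\begin{enumerate}[label=(\alph*)]
\item If $\beta_j^*(\tau)=\beta_0$, then $\limsup_{B\to\infty}\Pi\le\alpha$ for every fixed $n$ and $\ell$.
\item If $\beta_j^*(\tau)=\beta_0+h(nB)^{-1/2}$ with $h>0$, and \ref{d3} holds, then
\[
\liminf_{\ell\to\infty}\ \liminf_{n\to\infty}\ \liminf_{B\to\infty}\ \Pi\ \ge\ \Phi(h/\sigma_*-z_\alpha).
\]
\end{enumerate}
\end{theorem}

The bound in (b) is the power of a Wald test with the oracle standard error $\sigma_*(nB)^{-1/2}$, which corresponds to knowing $S^*$ and not splitting at all.

\section{Conclusions}\label{sec:con}

For bounded unbiased scores, one way of fusing splits is valid in finite samples and reaches the local power envelope of every learner. In CQR it turns sure screening and fixed-model normality into an asymptotically valid test, with no stability condition on the selector.

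The scope of these results is limited in three ways. First, the envelope refers to tests that keep their level under exchangeable laws with small bias. A test that exploits independence in some other way may fall outside this class. Second, competitors must tolerate a standardized bias of order $\ell^{-1/2}$, while Theorem \ref{thm3} protects our test only against a bias of order $o(\ell^{-6})$. Third, the test is randomized, and the tuning was chosen to keep the proofs short. Condition \ref{c3} and the batching in Section \ref{sec:cqr} call for very large samples, and we make no claim about performance in cohorts of realistic size. Reducing the reserve and treating unbounded scores directly remain open.

\appendix
\section{Proofs of the Main Results}

Write $\pi=P^N$, $\mu=(\theta-\theta_0)/4$ and $\eta=\eta(\theta)=\log\{(1+\mu)/(1-\mu)\}$. The proofs of Theorems \ref{thm1}, \ref{thm2} and \ref{thm4} use boundedness only through $|\psi_I-\theta|\le1$ and $|\theta-\theta_0|\le1$. They therefore cover the recentred learner of Theorem \ref{thm3}. In particular $|f_I|\le1/2$, so each value of a label has probability at least $1/4$. Unless stated otherwise the reserve is unlimited. Since reserve observations are never reused, the steps form a Markov chain.

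\begin{lemma}[Reversal]\label{lem1}
Assume \ref{c2} and let $X\sim\pi$. Let one step from $X$ record $D$ and end at $X'$. Let one leg from $X$ have total $F$ and end at $Y$. For nonnegative or integrable $g$,
\begin{align}
E\,g(X,D,X',I,J)&=E\{e^{-\eta D}g(X',-D,X,I,J)\},\label{rev1}\\
E\,g(X,F,Y)&=E\{e^{-\eta F}g(Y,-F,X)\}.\label{rev2}
\end{align}
\end{lemma}

\begin{proof}
Condition on $I$, $J$ and the observations outside $J$, which the step does not change. The labels $\xi=(\xi_i)_{i\in J}$ are i.i.d.\ signs with mean $\mu$. Given the labels, the observations in $J$ are independent with laws $P_{\xi_i}$, where $dP_\pm=(1\pm f_I)\,dP/(1\pm\mu)$. A replacement with label $\pm$ also has law $P_\pm$.

On $\{|A|>d\}$ we have $X'=X$ and $D=0$, so this event contributes equally to both sides of \eqref{rev1}. Otherwise let $\xi'$ be the labels after replacement. A possible pair $(\xi,\xi')$ has probability
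\[
\Big(\frac{1+\mu}2\Big)^{(k+A)/2}\Big(\frac{1-\mu}2\Big)^{(k-A)/2}\binom{(k+|A|)/2}{|A|}^{-1}.
\]
The sum of $\xi'$ is $-A$. Hence $(\xi',\xi)$ is also a possible pair, and its probability is $e^{-\eta A}$ times the one above. Given $(\xi,\xi')$, an unchanged position holds a single draw from $P_{\xi_i}$. A changed position holds independent draws from $P_{\xi_i}$ and $P_{\xi_i'}$, before and after the step. So the law of $(X',X)$ given the pair $(\xi,\xi')$ is the law of $(X,X')$ given the pair $(\xi',\xi)$. Summing over pairs proves \eqref{rev1}.

For real $z$ define $\mathcal K_zg(x)=E\{e^{-zD}g(X')\mid X=x\}$. By \eqref{rev1}, $\int g_1\mathcal K_zg_2\,d\pi=\int g_2\mathcal K_{\eta-z}g_1\,d\pi$ for bounded $g_1,g_2$. The same then holds for the $s$-th powers of the two operators. This is \eqref{rev2} for a leg of exactly $s$ steps and $g(x,F,y)=g_1(x)e^{-zF}g_2(y)$. Such functions determine the law, because $F$ takes finitely many values. Averaging over $s$ completes the proof.
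\end{proof}

\subsection*{Proof of Theorem \ref{thm1}}

Let $L_y$ be the law of the negative total of a leg started at $y$. By \eqref{rev2},
\begin{equation}\label{joint}
(Y,F_0,\dots,F_M)\quad\text{has law}\quad e^{\eta z_0}\,\pi(dy)\prod_{b=0}^ML_y(dz_b).
\end{equation}
Apart from the factor $e^{\eta z_0}$, this measure is symmetric in $z_0,\dots,z_M$, and it stays symmetric when the $U_b$ are added. This gives the conditional law in (a). The quantity $\widehat p(\theta)$ is the randomized upper tail probability of that law at $\widetilde F_0$, so it is uniform. The derivative of $\widehat p$ with respect to $\eta(\vartheta)$ is the covariance of two nondecreasing functions of $\widetilde F_b$ under the weights in \eqref{pval}, so it is nonnegative.

The expected number of steps is $(M+1)t$. Each step makes at most $d$ replacements, and each replacement uses at most four reserve observations on average. By Markov's inequality, the reserve runs out with probability at most
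\[
\frac{4d(M+1)t}{k\ell}\le\frac{5\ell^8}{\sqrt n}\le\frac5\ell .
\]
Running out can only prevent a rejection. For $\theta\le\theta_0$ we have $\widehat p(\theta_0)\ge\widehat p(\theta)$, and (b) follows. \qed

\subsection*{Proof of Theorem \ref{thm2}}

Constants $C$ depend only on $\alpha$ and $H$. Since $n/\ell^2\le k\le2n/\ell^2$ and $0<\eta\le\theta-\theta_0$,
\begin{equation}\label{sizes}
\eta d\le\sqrt2H,\qquad\eta\sqrt k\le\sqrt2H/\ell,\qquad k\mu\le H\sqrt k .
\end{equation}

\emph{Step 1: an ideal conditional test.}
Let $V_b$ be the upper tail probability at $\widetilde F_b$ of the convolution of $L_Y$ with the uniform law on $(0,1)$. Given $Y$, the $V_b$ are independent and $V_1,\dots,V_M$ are uniform. By \eqref{joint}, $V_0$ has a nonincreasing conditional density, so its conditional distribution function $\Gamma_Y$ is concave. Put $\Pi^*=\pr(V_0\le\alpha)$.

Let $V^*$ be the $\lfloor\alpha(M+1)\rfloor$-th smallest of $V_1,\dots,V_M$, or zero if this index is zero. Our test rejects when $V_0<V^*$. Concavity gives $\Gamma_Y(v)\ge\Gamma_Y(\alpha)-(\alpha-v)_+/\alpha$. The mean and variance of the beta law give
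\[
E(\alpha-V^*)_+\le(M+1)^{-1}+\tfrac12(M+2)^{-1/2}\le1/\ell .
\]
Allowing for the finite reserve, we obtain
\begin{equation}\label{ideal}
\Pi\ge\Pi^*-C/\ell .
\end{equation}

Let $q(y)$ be the smallest integer with $L_y\{z>q(y)\}\le\alpha$, and define
\[
\Lambda=\exp[\eta\{q(Y)-F_0\}],\qquad\kappa=E\Lambda=\int e^{\eta q}\,d\pi ,
\]
where the last equality is from \eqref{joint}. We have $\alpha e^{\eta q(y)}\le\int e^{\eta z}L_y(dz)$, and the right side has $\pi$-integral one. Thus $\kappa\le1/\alpha$. The event $\{V_0\le\alpha\}$ occurs if $\Lambda<1$ and fails if $\Lambda>1$. Also $E[\Lambda1\{V_0\le\alpha\}]=\alpha\kappa$ by \eqref{joint}. Hence
\begin{equation}\label{pistar}
\Pi^*=E(1-\Lambda)_++\alpha\kappa .
\end{equation}

\emph{Step 2: the least favorable law.}
Let $\gamma=\ell/(\ell-1)\in(1,2]$, the exponent conjugate to $\ell$. Define
\[
u(x)=E(\Lambda^{1/\gamma}\mid X=x),\qquad\nu=\int u\,d\pi,\qquad dQ=\nu^{-1}u\,d\pi .
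\]
The steps treat all positions alike, so $u$ is symmetric and $Q$ is exchangeable. By Jensen's inequality and the inequality of arithmetic and geometric means,
\begin{equation}\label{unorm}
\nu\le\|u\|_\gamma\le\kappa^{1/\gamma}\le\min(1/\alpha,\ \kappa+1/\ell).
\end{equation}
Any test satisfies $\varphi\le(1-\Lambda)_++\varphi\Lambda^{1/\gamma}$. Taking expectations and using \eqref{pistar} and \eqref{unorm},
\begin{equation}\label{np2}
E_P\varphi\le\Pi^*-\alpha\kappa+\nu E_Q\varphi\le\Pi^*+\nu(E_Q\varphi-\alpha)+1/\ell .
\end{equation}
With \eqref{ideal}, this proves \eqref{np}. If $\nu<\ell^{-1/2}$, the choice $\varphi=1$ gives $\Pi\ge1-C\ell^{-1/2}$. Otherwise \eqref{unorm} gives the density bound in \eqref{lf}. It remains to prove
\begin{equation}\label{goal}
\nu\,\bias(Q)\le C/\ell .
\end{equation}

\emph{Step 3: moments of the label sum.}
Consider one step from $X\sim\pi$, and write $v=u(X)$. Given $I$ and $X_I$, the variable $A$ is a sum of $k$ i.i.d.\ signs with mean $\mu$. By Hoeffding's lemma and \eqref{sizes}, $E\{e^{A^2/(8k)}\mid I,X_I\}\le C$. H\"older's inequality gives
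\begin{equation}\label{tail}
E[v|A|1\{|A|>d\}]\le\|u\|_\gamma\|A\|_{2\ell}\,\pr(|A|>d)^{1/(2\ell)}\le C\sqrt{k\ell}\,e^{-\ell/16}\le C\sqrt k/\ell^2 .
\end{equation}

Since $N-m\ge k\ell$, we can draw $\ell$ disjoint random sets of size $k$ outside $I$. Their label sums $A_1,\dots,A_\ell$ are independent given $I$ and $X_I$, and each $(X,A_r)$ has the law of $(X,A)$. The variable $W=\sum_rA_r^2/(8k)$ has $Ee^W\le C^\ell$, so $\|W\|_\ell\le(\ell!\,C^\ell)^{1/\ell}\le C\ell$. Therefore
\begin{equation}\label{second}
E(vA^2)=\frac{8k}\ell E(vW)\le\frac{8k}\ell\|u\|_\gamma\|W\|_\ell\le Ck .
\end{equation}

\emph{Step 4: an energy estimate.}
Let $u_0=e^{\eta q/\gamma}$, so that $\|u_0\|_\gamma^\gamma=\kappa$. The length of a leg is geometric, and conditioning on its first step gives
\[
(t+1)u=u_0+t\,\mathcal K_{\eta/\gamma}u .
\]
Put $v'=e^{-\eta D/\gamma}u(X')$. Multiplying the last equation by $u^{\gamma-1}$ and integrating,
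\[
E\{v^{\gamma-1}(v-v')\}=\frac1t\int u^{\gamma-1}(u_0-u)\,d\pi\le\frac{\|u\|_\gamma^{\gamma-1}\|u_0\|_\gamma}t\le\frac\kappa t .
\]
By \eqref{rev1}, $E(v')^\gamma=Ev^\gamma<\infty$. By Taylor's formula, since $\gamma\le2$,
\[
(v')^\gamma-v^\gamma-\gamma v^{\gamma-1}(v'-v)\ge\tfrac12\gamma(\gamma-1)(v-v')^2(v+v')^{\gamma-2}.
\]
Taking expectations, we find
\begin{equation}\label{energy}
E\{(v-v')^2(v+v')^{\gamma-2}\}\le\frac{2\kappa}{(\gamma-1)t}\le C\ell^{-4}.
\end{equation}

\emph{Step 5: the bias of $Q$.}
Let $\omega$ be the sign of $E(vA\mid I,J,X_{J^c})$. It is unchanged by the step. Take $I=(1,\dots,m)$ and $J=\{n,\dots,n+k-1\}$. By exchangeability, $f_I(O_n)$ and $k^{-1}\sum_{i\in J}f_I(O_i)$ have the same $Q$-conditional mean given $O_1,\dots,O_{n-1}$. Conditioning on all observations outside $J$ can only increase the $L^1$ norm of the latter conditional mean. By symmetry the choice of $(I,J)$ is immaterial, so
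\begin{equation}\label{biasbound}
\nu\,\bias(Q)\le\frac{4\sqrt n}kE(vA\omega).
\end{equation}

Put $v''=e^{-\eta D}u(X')$, so that $v'=e^{\eta D/\ell}v''$. By \eqref{rev1} and \eqref{second},
\[
E(vD\omega)=-E(v''D\omega),\qquad E(v''D^2)=E(vD^2)\le Ck .
\]
Consequently,
\[
2E(vD\omega)\le E\{|v-v'||D|\}+E\{|v'-v''||D|\}.
\]
By \eqref{sizes}, $|v'-v''|\le Cv''\eta|D|/\ell$. The second term is thus at most $C\eta k/\ell\le C\sqrt k/\ell^2$. For the first term, note that $(v+v')^{2-\gamma}\le1+v+Cv''$. The Cauchy--Schwarz inequality and \eqref{energy} bound it by
\[
C\ell^{-2}\big[E\{(1+v+Cv'')D^2\}\big]^{1/2}\le C\sqrt k/\ell^2 .
\]
Adding \eqref{tail} gives $E(vA\omega)\le C\sqrt k/\ell^2$. Since $\sqrt{n/k}\le\ell$, \eqref{biasbound} yields \eqref{goal}. This proves the dichotomy, and each of its two cases implies \eqref{main}. \qed

\subsection*{Proof of Theorem \ref{thm3}}

Call a training sample bad if $|P\psi_I-\theta|>\varepsilon n^{-1/2}$. Consider one step for each of the two learners, from the same working sample and with the same $(I,J)$, and suppose that the training sample is not bad. All label probabilities lie in $[1/4,3/4]$, and those of the two learners differ by at most $\varepsilon n^{-1/2}$. A step draws at most $5k$ labels on average. By the chain rule for relative entropy and Pinsker's inequality, the two steps can be coupled to agree with probability at least $1-C\varepsilon\sqrt{k/n}\ge1-C\varepsilon/\ell$. There are at most $2\ell^7$ steps on average. Hence
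\[
|\Pi-\Pi^\circ|\le C\ell^6\varepsilon+\pr(\text{the run with }\psi^\circ\text{ meets a bad training sample}).
\]

If $\theta=\theta_0$, then $\eta=0$, and $\pi$ is stationary for the run with $\psi^\circ$ by \eqref{rev1}. The last probability is then at most $2\ell^7\delta$, and $\Pi^\circ\le\alpha$ by Theorem \ref{thm1}.

In general, \eqref{rev1} shows that after $s$ steps the working sample has density at most $e^{|\eta|ds}\le e^{\sqrt2Hs}$ with respect to $\pi$. Some leg is longer than $\ell^6$ with probability at most $2\ell^2e^{-\ell/2}\le C/\ell$. Otherwise there are at most $2\ell^8$ steps, each within $2\ell^6$ steps of $X$. A union bound completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm4}}

Both claims hold in the first case of Theorem \ref{thm2}, so let $Q$ be as in \eqref{lf}. Since $\ell$ is fixed, H\"older's inequality shows that convergence in $P$-probability implies convergence in $Q$-probability. We use the following fact \citep[Lemma 2.4]{chen2011}. For a $1$-Lipschitz $g$, the equation $w'(x)-xw(x)=g(x)-\int g\,d\Phi$ has a solution with $|w|\le2$, $|w'|\le1$ and $|w''|\le2$.

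\emph{Part (a).} Put
\[
y_i=\frac{\sum_ra_r\{\psi^r(O_i)-\theta_0\}}{\sigma\sqrt n},\qquad G=\sum_{i=1}^ny_i .
\]
Then $\max_i|y_i|=O(n^{-1/2})$, and $\sum_iy_i^2\to1$ in $L^1(Q)$. Let $\zeta(\rho)$ equal zero for $\rho\le\ell^{-1/8}$, equal one for $\rho\ge\ell^{-1/16}$, and be linear in $\log\rho$ in between. Set $\chi=\prod_r\zeta(\rho_r)$. Define $\chi^{(i)}$ in the same way from the frequencies $\rho_r^{(i)}$ among tuples that avoid $i$. It does not depend on $O_i$. We shall apply \eqref{np} to $\varphi=\chi1\{G>z_\alpha\}$.

We first show that $\chi$ varies slowly, by the argument for the level-one inequality of \cite{talagrand1996}. Fix the data, and let $E_I$ average over $I$. The indicators $1\{i\in I\}$ are negatively associated \citep{joagdev1983}. For a unit vector $c$, put $Z=\sum_ic_i(1\{i\in I\}-m/n)$. Separating the positive and negative $c_i$, the Cauchy--Schwarz inequality and Hoeffding's lemma give $E_Ie^{\lambda Z}\le e^{\lambda^2/4}$. Let $\mathcal E_r$ be the set of tuples counted by $\rho_r$. Jensen's inequality gives $E_I(Z\mid\mathcal E_r)\le\{\log(1/\rho_r)\}^{1/2}$. Moreover,
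\[
\rho_r-\rho_r^{(i)}=\frac{E_I[1_{\mathcal E_r}(1\{i\in I\}-m/n)]}{1-m/n}.
\]
Maximizing over $c$, we obtain, for $\rho_r>0$,
\[
\sum_i(\rho_r^{(i)}/\rho_r-1)^2\le c_0^{-2}\log(1/\rho_r).
\]
If $\rho_r<c_0\ell^{-1/8}$, then $\zeta(\rho_r)$ and all $\zeta(\rho_r^{(i)})$ vanish, because $\rho_r^{(i)}\le\rho_r/c_0$. Otherwise the sum is at most $C\log\ell$. Then at most $C\log\ell$ indices have $|\rho_r^{(i)}/\rho_r-1|>1/2$. For the others, $|\zeta(\rho_r)-\zeta(\rho_r^{(i)})|\le C|\rho_r^{(i)}/\rho_r-1|/\log\ell$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cut}
E_Q\sum_i|y_i||\chi-\chi^{(i)}|\le C(\log\ell)^{-1/2}+o(1).
\end{equation}

Next we bound the conditional mean of $y_n$ given $\mathcal F=\sigma(O_1,\dots,O_{n-1})$. On $\{\chi^{(n)}>0\}$, write $\psi^r=\bar\psi^r+e_r$, where $\bar\psi^r$ is the average of $\psi_I$ over the tuples in $\mathcal E_r$ that avoid $n$. Set $e_r=0$ elsewhere. These tuples form a fraction at least $\ell^{-1/8}$ of all tuples that avoid $n$. By exchangeability,
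\[
\sqrt n\,E_Q\big[\chi^{(n)}\,|E_Q\{\bar\psi^r(O_n)\mid\mathcal F\}-\theta_0|\big]\le\ell^{1/8}\bias(Q)\le C\ell^{-3/8}.
\]
The function $e_r$ is determined by $\mathcal F$ and satisfies $Pe_r=0$, $|e_r|\le2$ and $Pe_r^2\le\varepsilon_n^2$. By exchangeability, $e_r(O_n)$ has the same $Q$-conditional mean as the average $\bar e_r$ of $e_r(O_n),\dots,e_r(O_N)$. Under $\pi$, the variable $\sqrt n\,\bar e_r$ has second moment at most $\ell\varepsilon_n^2$ and is sub-Gaussian uniformly in $n$. It therefore tends to zero in $L^\ell(\pi)$, and in $L^1(Q)$ by \eqref{lf}. Thus
\begin{equation}\label{cm}
n\,E_Q\big\{\chi^{(n)}|E_Q(y_n\mid\mathcal F)|\big\}\le C\ell^{-3/8}/\sigma+o(1).
\end{equation}

By Taylor's formula,
\[
\chi Gw(G)=\sum_i\chi^{(i)}y_iw(G-y_i)+\sum_i(\chi-\chi^{(i)})y_iw(G-y_i)+\chi w'(G)\sum_iy_i^2+O\Big(\sum_i|y_i|^3\Big).
\]
The factor $\chi^{(i)}w(G-y_i)$ does not involve $O_i$. So \eqref{cut}, \eqref{cm} and exchangeability give
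\[
\Big|E_Q\Big[\chi\Big\{g(G)-\int g\,d\Phi\Big\}\Big]\Big|\le C\Delta+o(1),\qquad\Delta=\ell^{-3/8}/\sigma+(\log\ell)^{-1/2}.
\]
Bounding $1\{x>z_\alpha\}$ above by a linear ramp of width $\Delta^{1/2}$ yields $E_Q\varphi\le\alpha+C\Delta^{1/2}+o(1)$. Under $P$, $G$ converges in law to $N(h/\sigma,1)$, so
\[
E_P\varphi\ge\Phi(h/\sigma-z_\alpha)-\pr\big(\min_r\rho_r<\ell^{-1/16}\big)-o(1).
\]
Now (a) follows from \eqref{np}.

\emph{Part (b).} Fix $I$. For $i\le n$ outside $I$, put $y_i=\{\psi_I(O_i)-\theta_0\}/\{(n-m)\var_P\psi_I\}^{1/2}$. The same expansion with $\chi=\chi^{(i)}=1$ shows that, under $Q$, $\sum_iy_i$ is within $C\,\bias(Q)/\sigma_0+o(1)$ of $N(0,1)$ in Wasserstein distance. The sample variance is consistent under $P$, and hence under $Q$. So a single-split $p$-value is at most $a$ with $Q$-probability at most $a+C\ell^{-1/4}+o(1)$. If a median of $p$-values is at most $\alpha/2$, then so are half of them. Markov's inequality thus gives $E_Q\varphi\le\alpha+C\ell^{-1/4}+o(1)$ for both tests, and \eqref{np} applies. \qed

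\subsection*{Proof of Theorem \ref{thm5}}

The function $[\cdot]_K$ is odd, bounded and Lipschitz. Under the null hypothesis, \ref{d1} and \ref{d2} therefore give $P\psi_I\to1/2$ in probability as $B\to\infty$. Theorem \ref{thm3} applies with $\theta=\theta_0$ and $\varepsilon,\delta\to0$, which proves (a).

For (b), fix $\ell$. For each $n$, choose $B=B(n)$ such that $\Pi$ is within $1/n$ of its lower limit in $B$. Take $B$ large enough that the errors in \ref{d1} and \ref{d2} and the difference $|\sigma_{S^*\cup\{j\}}-\sigma_*|$ are at most $1/n$, and that $\pr(\rho<\ell^{-1/16})$ exceeds its upper limit in $B$ by at most $1/n$.

For a standard normal $\xi$, $\sigma\le\bar\sigma$ and $0\le x\le K/2$,
\[
E[x+\sigma\xi]_K=\int_0^x\pr(|y+\sigma\xi|<K)\,dy\ \in\ \big[x\{1-2e^{-K^2/(8\bar\sigma^2)}\},\ x\big].
\]
Take $x=hn^{-1/2}$. For large $n$, Theorem \ref{thm3} then applies with $H=h$ and
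\[
\theta=\frac12+\frac h{2K\sqrt n},\qquad\varepsilon\le he^{-K^2/(8\bar\sigma^2)}+o(1),\qquad\delta=o(1).
\]
Since $K^2=\ell^{1/2}$, it follows that $\limsup_n|\Pi-\Pi^\circ|\to0$ as $\ell\to\infty$.

Finally, apply Theorem \ref{thm4}(a) to $\psi^\circ$ with $R=1$, taking for $\psi^1$ the recentred score of the model $S^*\cup\{j\}$. Its frequency is at least $\rho$. Its limiting standard deviation is $\sigma=\sigma_K/(2K)$, where $\sigma_K$ is the standard deviation of $[\sigma_*\xi]_K$. This satisfies $0<\sigma_1\le\sigma_K\le\sigma_*$. The local parameter is $h/(2K)$, so the leading term is $\Phi(h/\sigma_K-z_\alpha)\ge\Phi(h/\sigma_*-z_\alpha)$. We have $\ell^{-3/8}/\sigma=O(\ell^{-1/8})$, and the frequency term vanishes as $\ell\to\infty$ by \ref{d3}. This proves (b). \qed

\end{document}
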